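# A Capacity Threshold Decides Whether Shapley Values Find the Markov Boundary of a Typical Bayesian Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley values can rank a non-causal variable above the direct causes of a target. Ma and Tourani showed this by example, and asked when it happens and how common it is. We study these questions for discrete Bayesian networks whose probability tables are drawn uniformly at random. The answer depends on the *load* of a variable, $0.4228\ldots\times(1+\text{number of children})/\log d$, where $d$ is the number of states.

On any graph, if the loads around the target are below one, then for large $d$ the Shapley vector approaches an explicit vector supported exactly on the Markov boundary. This threshold is sharp. In random two-layer networks with load $\lambda$, the share of the direct causes converges to the extinction probability of a Poisson($\lambda$) branching process. For two-layer networks with a fixed number of states and logarithmic degree, the failure is total. The Shapley vector does not depend on which variables cause the target, up to a vanishing error, and it ranks the candidate causes by their entropy. The top-ranked variables then have no predictive value.

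**Keywords:** Causal Bayesian Networks, Shapley Value, Markov Boundary, Feature Selection, Phase Transition

## 1. Introduction

A common way to measure variable importance is to divide predictive performance among the variables by the Shapley value (Shapley, 1953). Under log loss this gives the SAGE value of the optimal predictor (Covert et al., 2020), which is also the limiting impurity importance of totally randomized trees (Sutera et al., 2021). Such values are used to select features and are often read as evidence about causes.

Ma and Tourani (2020) examined both uses in faithful Bayesian networks. They gave two networks in which a variable outside the Markov boundary outranks all of its members. Other work has produced further counterexamples (Kumar et al., 2020; Fryer et al., 2021), used d-separation to skip zero summands (Luther et al., 2023), and proposed modified scores (Martin and Haufe, 2026; Zheng and Raskutti, 2026). To our knowledge, none of it determines whether the failure is exceptional or typical. Three questions raised by Ma and Tourani therefore remain. Which networks separate Shapley value from causation? How often does this happen? What does it cost in feature selection?

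We measure "how often" by volume in the parameter space. This is the measure under which almost every network is faithful (Meek, 1995; see also Boeken et al., 2024). The mechanism behind our answers is simple. A random table carries about $0.42$ nats of information about each variable in it, provided the others in it are known. Identifying a variable takes about $\log d$ nats. If a variable occurs in too few tables to reach this amount, nothing can substitute for it, and the credit stays on the Markov boundary (Theorem 1). If it occurs in more, the network acts as an error-correcting code. Missing causes can then be decoded from other variables, which collect their credit (Theorems 2–4).

The proofs borrow several ideas from coding theory: random coding and the Bhattacharyya bound (Gallager, 1968), differentiation of an entropy to locate a decoding threshold (Méasson et al., 2008), and the normal approximation near capacity (Polyanskiy et al., 2010). Mutual information in random factor graphs and all-or-nothing transitions are studied by Coja-Oghlan et al. (2018) and Niles-Weed and Zadik (2021). Those results describe how much can be inferred. Our problem is to find which variables are credited with the inference.

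Section 2 defines the model. Section 3 states and proves the theorems, and Section 4 discusses their scope. Supporting lemmas are proved in Appendices A through D.

## 2. Notations and Definitions

The predictors form a set $V$, and $T$ is the target. We write $X_S$ for the values of the variables in $S$. The *family* of a vertex $j$ is $F_j=\{j\}\cup\mathrm{pa}(j)$. The Markov boundary $MB(T)$ consists of the parents of $T$, its children, and their other parents. Equivalently, it consists of the predictors that share a family with $T$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants. They are absolute, except in Section 3.3 and Lemma D.2, where they may depend on $d$.

**Definition 1. Random tables.** Each predictor has $d\ge2$ states and $T$ has $b\ge2$ states. Every row $\theta_j(\cdot\mid x_{\mathrm{pa}(j)})$ of every table is drawn independently and uniformly from the probability simplex.

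Entropies, posteriors and Shapley values are computed in the realized network, so they are random variables. $\mathbb E_X$ averages over a sample from the realized network. $\mathbb E$ and $\Pr$ average over everything.

**Definition 2. Prediction game and Shapley value.** For a distribution $\pi$ on the states of $T$, let $\Phi(\pi)=\frac1b\sum_a f(b\pi_a)$. Put
$$m(S)=\mathbb E_X\,\Phi(\text{law of }T\text{ given }X_S)-\Phi(\text{law of }T).$$
We allow three metrics:

- $f(x)=x\log x$ is *log loss*, for which $m(S)=I(T;X_S)$.
- $f(x)=x^2$ gives $b$ times the improvement in *Brier score*.
- $f(x)=|x-1|$ with $b=2$ gives twice the improvement in *accuracy*.

For any set function $v$ on $V$,
$$\phi_i(v)=\sum_{S\subseteq V\setminus\{i\}}\frac{|S|!\,(|V|-|S|-1)!}{|V|!}\,[v(S\cup\{i\})-v(S)].$$
We write $\phi_i=\phi_i(m)$. The game $m$ is monotone by Jensen's inequality. Hence $\phi_i\ge0$, and the values sum to $m(V)$.

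**Definition 3. Load.** Let $\kappa_d=\log d-\sum_{a=2}^d 1/a$. As $d$ grows, $\kappa_d$ increases to $\kappa=0.4228\ldots$, which is one minus Euler's constant, and $\kappa-\kappa_d\le 1/d$. Let $\deg(i)$ be the number of families containing $i$, that is, one plus its number of children. The *load* of $i$ is $\kappa\deg(i)/\log d$.

**Definition 4. Random two-layer network.** The predictors are a set $R$ of $n$ roots, together with $n$ leaves. Each leaf independently takes a uniformly random $k$-subset of $R$ as its parents. The target has no children, and its parents form another independent uniform $k$-subset $D$. All tables are random.

In this network $MB(T)=D$ is the set of direct causes, and no other predictor is a cause or an effect of $T$. We write $\mu_S$ for the posterior law of $X_D$ given $X_S$, and $\nu_S$ for the posterior law of $X_R$.

Finally, $S_p$ is a random set containing each predictor independently with probability $p$. We put $q=1-p$, and $\mathbb E_S$ averages over $S_p$ alone.

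## 3. Shapley Value, Load, and the Markov Boundary

### 3.1 Shapley Value Below the Threshold

The first theorem holds for every directed acyclic graph (DAG). Its error bound does not depend on the number of variables, and it assumes nothing about vertices outside the Markov boundary.

**Theorem 1.** *Take any DAG with random tables, $b=d$, and log loss. Let $0<\varepsilon<1$ and $\ell=|MB(T)|+1$. Suppose that $T$ and all members of $MB(T)$ have load at most $1-\varepsilon$, and that $\ell\le d^{\varepsilon^2/4}$. Define*
$$\phi_i^0=\kappa\sum_{j:\ \{i,T\}\subseteq F_j}\frac1{|F_j|-1}.$$
*Then*
$$\mathbb E\sum_{i\in V}|\phi_i-\phi_i^0|\le C\varepsilon^{-1}\ell^2d^{-\varepsilon^2/4}.$$
*With probability at least $1-C\varepsilon^{-1}\ell^3d^{-\varepsilon^2/4}$, every member of $MB(T)$ has a larger Shapley value than every non-member.*

**Proof.** Put $B=MB(T)\cup\{T\}$ and $\zeta=\varepsilon^{-1}\ell d^{-\varepsilon^2/4}$. Let
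$$\iota_j=\log\big(d\,\theta_j(X_j\mid X_{\mathrm{pa}(j)})\big),\qquad A_j=\mathbb E_X\iota_j .$$
For sets of vertices $W$ and $J$, define
$$Z_{W,J}=d^{-|W|}\sum_{y}\ \prod_{j\in J}d\,\theta_j(y_j\mid y_{\mathrm{pa}(j)}),\tag{1}$$
where $y$ ranges over the configurations that equal $X$ outside $W$.

*Step 1: a moment bound.* We claim that if $W\subseteq B$ and $F_j$ meets $W$ for every $j\in J$, then
$$\mathbb E\log Z_{W,J}\le4\zeta.\tag{2}$$
Apply Lemma B.2. Its term for $U=\emptyset$ equals $1$. Its term for any other $U$ involves at most $\sum_{i\in U}\deg(i)$ of the independent variables $\iota_j$.

Take $s=\varepsilon/2$. We have $(\log\Gamma)'(2)=\kappa$, and $(\log\Gamma)''\le\pi^2/6-1<2\kappa$ on $[2,\infty)$. So Lemma B.1(ii) gives $\mathbb Ee^{s\iota_j}\le e^{\kappa s(1+s)}$. The $s$-th moment of the term for $U$ is therefore at most
$$d^{\,|U|\,[(1-\varepsilon)s(1+s)-s]}\le d^{-|U|\varepsilon^2/4}.$$
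For nonnegative numbers, $\log(1+\sum x_U)\le s^{-1}\sum x_U^s$. Hence
$$\mathbb E\log Z_{W,J}\le\tfrac2\varepsilon\big[(1+d^{-\varepsilon^2/4})^\ell-1\big]\le4\zeta.$$

*Step 2: conditional entropies.* Fix $S\subseteq V$. Let $J(S)=\{j:T\in F_j\subseteq S\cup\{T\}\}$ and
$$Y=H(T\mid X_S)-\log d+\sum_{j\in J(S)}A_j .$$
Predict $T$ with probabilities proportional to $\prod_{j\in J(S)}\theta_j$. This predictor uses only $X_S$, and its log loss is $\log d-\sum_{J(S)}\iota_j+\log Z_{\{T\},J(S)}$. Its mean loss is at least $H(T\mid X_S)$. So (2) gives $\mathbb EY\le4\zeta$.

For a lower bound on $Y$, let $J_W=\{j:F_j\cap W\neq\emptyset\}$ and $\Lambda_W=\mathbb E_X\log Z_{W,J_W}$. Bayes' rule gives
$$H(X_W\mid X_{W^c})=|W|\log d-\sum_{j\in J_W}A_j+\Lambda_W .\tag{3}$$
Consider the network on $W^c$ that keeps the tables outside $J_W$ and makes the other variables uniform. The likelihood ratio of the true law of $X_{W^c}$ against this network is $Z_{W,J_W}$. Thus $\Lambda_W$ is a Kullback–Leibler divergence, and $\Lambda_W\ge0$.

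Now take $W=B\setminus S$ and $W'=W\setminus\{T\}$. Every family containing $T$ lies in $B$, so $J_W\setminus J_{W'}=J(S)$. Since $S\subseteq W^c$,
$$H(T\mid X_S)\ge H(T\mid X_{W^c})=H(X_W\mid X_{W^c})-H(X_{W'}\mid X_{W'^c}).$$
By (3), $Y\ge\Lambda_W-\Lambda_{W'}\ge-\Lambda_{W'}$. Therefore $\mathbb E|Y|\le\mathbb EY+2\mathbb E\Lambda_{W'}\le12\zeta$.

Let $m_0(S)=\kappa(|J(S)|-|J(\emptyset)|)$. Apply the last bound to $S$ and to $\emptyset$, and use Lemma B.1(iii) and $|J(S)|\le\ell$. This gives
$$\mathbb E|m(S)-m_0(S)|\le C\zeta\quad\text{for every }S\subseteq V.\tag{4}$$

*Step 3: Shapley values.* The game $m_0$ is $\kappa$ times a sum of unanimity games, one for each nonempty $F_j\setminus\{T\}$ with $T\in F_j$. Its Shapley vector is $\phi^0$. By (4), $\mathbb E|\phi_i-\phi_i^0|\le C\zeta$ for each $i\in MB(T)$. The remaining values are nonnegative, and their sum is
$$m(V)-m_0(V)-\sum_{i\in MB(T)}(\phi_i-\phi_i^0).$$
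Hence $\mathbb E\|\phi-\phi^0\|_1\le C\ell\zeta$. Finally, $\phi_i^0\ge\kappa/\ell$ on $MB(T)$ and $\phi_i^0=0$ elsewhere. Markov's inequality gives the statement on ranks. ∎

So each mechanism involving $T$ is worth $\kappa$, and its other participants split that amount equally. On any fixed graph, the tables that misrank the Markov boundary have vanishing volume as $d\to\infty$. This includes the graphs of both examples of Ma and Tourani.

The formula cannot persist above load one on any graph. Under log loss, the value of $i$ for target $T$ equals the value of $T$ for target $i$, since both are the same average of $I(X_i;T\mid X_S)$. The values received by $i$ over all targets thus total at most $\log d$, while the formula would give at least $\kappa(\deg(i)-1)$.

### 3.2 Shapley Value Across the Threshold

For $\lambda>0$, let $\eta(\lambda)$ be the smallest solution in $[0,1]$ of
$$\eta=e^{-\lambda(1-\eta)}.$$
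This is the extinction probability of a Poisson($\lambda$) branching process. It equals $1$ for $\lambda\le1$, and then decreases strictly to $0$. For example, $\eta(2)\approx0.20$ and $\eta(4)\approx0.02$.

**Theorem 2.** *Consider random two-layer networks with $k\to\infty$, $n/k\to\infty$ and $\kappa k/\log d\to\lambda\in(0,\infty)$. For each metric of Definition 2,*
$$\sum_{i\in D}\left|\frac{\phi_i}{m(V)}-\frac{\eta(\lambda)}k\right|\longrightarrow0\quad\text{in probability.}$$
*In particular, the share of the Markov boundary tends to $\eta(\lambda)$. The share $1-\eta(\lambda)$ goes to variables that are neither causes nor effects of $T$.*

**Proof.** Appendix C averages out the table of $T$. It produces a monotone game $\bar m(S)=\mathbb E_XG(\mu_S)$ with values in $[0,g]$, equal to $g$ whenever $D\subseteq S$. Here $c\le g\le C$. By Lemma C.1(iii), replacing $m$ by $\bar m$ changes $m(V)$ and each Shapley value by at most $Ce^{-ck}$ in mean. Writing $\bar\phi=\phi(\bar m)$, it suffices to prove
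$$\mathbb E\sum_{i\in D}|\bar\phi_i-g\eta/k|\to0.\tag{5}$$
Let $x_*=-\log\eta$. It is the largest solution of $x=\lambda(1-e^{-x})$.

*Step 1: the decoding threshold.* Fix $x>0$ with $x\ne x_*$, and let $p=1-x/k$. Let $u$ be the number of roots outside $S_p$, and $r$ the number of leaves in $S_p$. Then $uk/n\to x$ and $r/n\to1$ in probability.

Along any deterministic sequence with $uk/n\to x$, Lemma D.1 gives
$$\frac{\Psi(u,\lfloor tn\rfloor)}{\kappa_dn}\to\max\{te^{-x},\,t-x/\lambda\},\qquad 0\le t\le2 .$$
Near $t=1$ the limit is linear, with slope $1$ if $x<x_*$ and slope $e^{-x}$ if $x>x_*$. Since $\Psi$ is convex in $r$, its increments at $r=(1+o(1))n$, divided by $\kappa_d$, converge to that slope. By the same lemma these increments are expectations of $K(\mu_S)\in[0,\kappa_d]$, where $K$ is the log-loss version of $G$. Hence
$$\frac{\mathbb EK(\mu_{S_p})}{\kappa_d}\to\begin{cases}1,&x<x_*,\\ e^{-x},&x>x_*.\end{cases}$$

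If $x<x_*$, Lemma C.1(ii) gives $\|\mu_{S_p}\|\to1$ in probability. If $x>x_*$, the event $D\subseteq S_p$ already accounts for the whole limit, because it has probability $p^k\to e^{-x}$ and $K=\kappa_d$ on it. Lemma C.1(ii) then gives $\mathbb E[\|\mu_{S_p}\|^2;\,D\not\subseteq S_p]\to0$. By Lemma C.1(i),
$$\mathbb E[g-\bar m(S_p)]\to0\quad(x<x_*),\qquad \mathbb E[\bar m(S_p);\,D\not\subseteq S_p]\to0\quad(x>x_*).\tag{6}$$

*Step 2: upper bound.* Let $I_i(x)=\partial_i\bar m(1-x/k)\in[0,g]$, in the notation of Appendix A, and put $I_i(x)=0$ for $x>k$. Then $\bar\phi_i=\frac1k\int_0^\infty I_i(x)\,dx$. Put $h(x)=\mathbb E\bar m(S_{1-x/k})$.

Suppose $x_*>0$ and take $0<\delta<x_*$. On $[x_*-\delta,x_*+\delta]$, the members of $D$ earn at most $2\delta g$. Outside that interval, all variables together earn at most $g-h(x_*-\delta)+h(x_*+\delta)$ in mean, by Lemma A.1(i). By (6), this is at most $g\eta+o(1)$. Since $\delta$ is arbitrary,
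$$\mathbb E\sum_{i\in D}\bar\phi_i\le g\eta+o(1).\tag{7}$$
If $x_*=0$, then $\eta=1$ and (7) is immediate.

*Step 3: lower bound.* For $i\in D$, keep only the summands in which all other direct causes are present:
$$I_i(x)\ge gp^{k-1}-q^{-1}\,\mathbb E_S[\bar m(S_p);\,D\setminus S_p=\{i\}].$$
Since $kq=x$,
$$\mathbb E\,\frac1k\sum_{i\in D}(ge^{-x}-I_i(x))_+\le g|e^{-x}-p^{k-1}|+\frac1x\,\mathbb E[\bar m(S_p);\,D\not\subseteq S_p].$$
For $x>x_*$ the right side tends to zero by (6), and the left side is at most $Ce^{-x}$. Integrate over $(x_*,\infty)$, where $e^{-x}$ has integral $\eta$. Dominated convergence gives $\mathbb E\sum_{i\in D}(g\eta/k-\bar\phi_i)_+\to0$. Together with (7), this proves (5). ∎

By a Chernoff bound, all $k$ direct causes have load $\lambda+o(1)$ with probability tending to one. So for every load above one, there are typical networks in which a fixed fraction of the credit leaves the Markov boundary.

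The ranking is still informative at finite load. All but $o(k)$ direct causes have share about $\eta/k$, so they rank among the top $O(k/\eta)$ variables. We show next that this also fails when the number of states is fixed.

### 3.3 A Fixed Number of States: Implications for Prediction and Causation

In this subsection $d\ge2$ is fixed, $n\to\infty$, and
$$C_0\log n\le k=o(n),$$
where $C_0$ is a sufficiently large constant depending on $d$. The metric is any of those in Definition 2. This setting includes binary networks whose tables have size polynomial in $n$.

Let $m^*(S)=\mathbb E_XG(\nu_S)$ and $\phi^*=\phi(m^*)$. This is the averaged game of a target that has all roots as parents. The vector $\phi^*$ is determined by the network on $V$. It is therefore independent of $D$ and of the table of $T$.

**Theorem 3.** *In the random two-layer network,*
$$\mathbb E\|\phi-\phi^*\|_1\le Ce^{-ck}.$$
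*This remains true if the vertices of $R$ are also joined by the edges of any fixed DAG.*

**Proof.** Fix $p$ and put $S=S_p$. Draw $X'_R$ from $\nu_S$, independently of $X$ given $X_S$. Then
$$\mathbb E\big(\|\mu_S\|^2-\|\nu_S\|^2\big)=\Pr(X'_D=X_D,\ X'_R\ne X_R).$$
By Lemma D.2(ii), outside an event of probability $Ce^{-ck}$, either $X'_R=X_R$ or the two differ in more than $\gamma n$ places. The set $D$ is independent of both, so it misses all those places with probability at most $(1-\gamma)^k$. The displayed quantity is thus at most $Ce^{-ck}$.

Group the configurations of $R$ by their restriction to $D$. Let $\tilde\nu$ move the $\nu_S$-mass of each group to its heaviest member, so that $G(\tilde\nu)=G(\mu_S)$. A group with total mass $M$ and largest atom $a$ contributes at most $2(M-a)^2$ to $\|\tilde\nu-\nu_S\|^2$. It contributes at least $M(M-a)$ to $\|\mu_S\|^2-\|\nu_S\|^2$. Lemma C.1(i) therefore gives
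$$|G(\mu_S)-G(\nu_S)|\le C\big(\|\mu_S\|^2-\|\nu_S\|^2\big)^{1/4}.$$
With Lemma C.1(iii), we obtain $\mathbb E|m(S_p)-m^*(S_p)|\le Ce^{-ck}$ uniformly in $p$. Now apply Lemma A.1(ii). Its factor $O(n)$ is absorbed because $k\ge C_0\log n$. None of the lemmas used requires the variables in $R$ to be independent. ∎

Two targets with independently chosen causes thus receive essentially the same explanation. The next theorem identifies it. Let $w_i=H(X_i)$ for a root and $w_i=\kappa_d$ for a leaf. Let $\hat\phi_i=(n\log d)\,\phi_i/m(V)$.

**Theorem 4.** *In the random two-layer network,*
$$\frac1n\sum_{i\in V}|\hat\phi_i-w_i|\to0\qquad\text{and}\qquad\frac1k\sum_{i\in D}|\hat\phi_i-w_i|\to0$$
*in probability. A root is credited in proportion to its own entropy, whether or not it causes $T$.*

**Proof.** Put $\hat\phi^*=(n\log d)\phi^*/g$. For large $C_0$, Theorem 3 and Lemma C.1(iii) give
$$\max_i|\hat\phi_i-\hat\phi_i^*|\to0\quad\text{in probability.}\tag{8}$$
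It suffices to prove the first limit for $\hat\phi^*$. The second then follows from Markov's inequality, because $D$ is a uniform sample independent of $(\phi^*,w)$.

Let $p_*=1-\kappa_d/\log d$. Fix $s\in\mathbb R$, and put $p=p_*+s/\sqrt n$ and $S=S_p$. Define
$$L=\sum_{j\in S\setminus R}\iota_j+\sum_{i\in R\setminus S}\log\theta_i(X_i),\qquad M(S)=\sum_{i\in S}w_i-\sum_{i\in R}w_i .$$

*Step 1: normal approximation.* Condition on $S$ and the root tables. By Lemma B.1, $L$ is then a sum of independent terms with uniformly bounded third absolute moments. Its mean is $M(S)$. By the law of large numbers, its variance divided by $n$ converges in probability to a constant $\tau^2>0$ depending only on $d$.

Let $\mathcal N$ be the standard normal distribution function. The Berry–Esseen theorem shows that $\Pr(|L|\le t)\to0$ for every fixed $t$. It also shows that the conditional probability of $L>0$ differs from $\mathcal N(M(S)/(\tau\sqrt n))$ by $o(1)$ in mean.

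We need this approximation for $Q$, the probability of $L>0$ given $S$ and the whole network. Compute the second moment of $Q$ using two independent samples from the network. If no leaf has the same parent values in both, they use different rows, and all their leaf terms $\iota_j$ are independent. By Lemma B.1(iv), this fails with probability at most $n(2/3)^k$. So the mean conditional variance of $Q$, given $S$ and the root tables, tends to zero. Hence
$$\mathbb E\big|Q-\mathcal N\big(M(S)/(\tau\sqrt n)\big)\big|\to0.\tag{9}$$

*Step 2: the sign of $L$ determines the posterior.* Let $r=|S\setminus R|$. Let $Z$ be $d^r$ times the probability, in the realized network, of the observed leaf values given the observed roots. Bayes' rule gives $\nu_S(X_R)=e^L/Z$.

There are only $d^r$ leaf configurations, so $\Pr(Z<e^{-t})\le e^{-t}$. Consequently $\mathbb E[\nu_S(X_R);\,L<-2t]\le2e^{-t}$.

Write $Z$ as a sum over root configurations. Let $Z_{\rm far}$ be the part from those differing from $X_R$ in more than $\gamma n$ places. Fix such a configuration, and condition on $S$ and on the root tables and values. The leaf factors $d\theta_j$ are independent. Each has mean at most $2$ if the parents of the leaf miss all the differences, and mean $1$ otherwise. So $\mathbb EZ_{\rm far}\le(1+(1-\gamma)^k)^n\le2$ for large $n$.

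The far configurations have posterior mass at most $Z_{\rm far}e^{-L}$. Lemma D.2(ii) bounds the mass of the other incorrect configurations. Thus
$$\mathbb E[1-\nu_S(X_R);\,L>2t]\le2e^{-2t}+Ce^{-ck}.$$
Letting $n\to\infty$ and then $t\to\infty$ gives
$$\mathbb E\big|\nu_S(X_R)-\mathbf 1\{L>0\}\big|\to0.\tag{10}$$

Let $a$ be the largest atom of $\nu_S$. Given $X_S$, the mean of $\nu_S(X_R)(1-\nu_S(X_R))$ is at least $a^2(1-a)$. So (10) forces $a(1-a)\to0$ in probability. Since $a^2\le\|\nu_S\|^2\le a$, Lemma C.1(i) gives $\mathbb E|G(\nu_S)-g\|\nu_S\|^2|\to0$. Also $\mathbb E_X\|\nu_S\|^2=\mathbb E_X\nu_S(X_R)$. Combining these facts with (9) and (10), and using boundedness,
$$\mathbb E\big(m^*(S_p)-v(S_p)\big)^2\to0,\qquad\text{where } v(S)=g\,\mathcal N\!\Big(\frac{M(S)}{\tau\sqrt n}\Big).\tag{11}$$

*Step 3: Shapley values.* Fix $s_0>0$, and consider the window $|p-p_*|\le s_0/\sqrt n$.

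The mean entropy of a root is $\log d-\kappa_d$. So at the ends of the window, $M(S_p)/\sqrt n$ has mean $\pm s_0\log d$ and variance at most $C$. The game $m^*$ is monotone with values in $[0,g]$. By (11) and Lemma A.1(i), the expected total credit earned outside the window is at most $\delta(s_0)+o(1)$, where $\delta(s_0)\to0$ as $s_0\to\infty$.

Inside the window, apply Lemma A.1(iii) to $m^*-v$. Its factor $O(\sqrt n)$ cancels against the width of the window. By (11) and dominated convergence in $s$, the credit vectors earned there by $m^*$ and $v$ differ by $o(1)$ in expected $\ell^1$ norm.

The weights $w_i$ and the function $\mathcal N''$ are bounded. Taylor's formula gives, uniformly in $i$ and $p$,
$$\partial_iv(p)=\frac{g\,w_i}{\tau\sqrt n}\ \mathbb E_S\,\mathcal N'\!\Big(\frac{M(S_p)}{\tau\sqrt n}\Big)+O(1/n).$$
So the credit vector of $v$ in the window is within $O(s_0/\sqrt n)$, in $\ell^1$, of a multiple of $w$.

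Since $s_0$ is arbitrary, the $\ell^1$ distance from $\phi^*$ to the multiples of $w$ tends to zero in probability. The multiple is fixed by the totals $\sum_i\phi_i^*=g-m^*(\emptyset)=g-o(1)$ and $\sum_iw_i=(1+o(1))\,n\log d$, both in probability. ∎

The last step is a smooth analogue of the fact that, in a weighted majority game with many small players, Shapley values are nearly proportional to weights (Neyman, 1982). Here the weights are amounts of information, and the quota is the entropy of the roots.

**Corollary 5.** *In the random two-layer network, let $\hat S$ consist of the $t_n$ variables with the largest Shapley values, for any sequence $t_n=o(n)$. Then, in probability,*
$$|\hat S\cap D|/k\to0\qquad\text{and}\qquad m(\hat S)/m(V)\to0 .$$
*In contrast, the $k$ variables of $D$ attain $m(D)=m(V)$.*

**Proof.** Fix $0<\alpha\le1/10$ with $\alpha\log(2e/\alpha)<1/50$. Choose $\delta>0$ so small that $\kappa_d<\log d-4\delta$, and that a root has entropy above $\log d-4\delta$ with probability less than $\alpha/2$. Put $S_0=\{i:\hat\phi_i^*>\log d-3\delta\}$.

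A root has entropy above $\log d-\delta$ with fixed positive probability. By Theorem 4, the variables with $\hat\phi_i>\log d-2\delta$ therefore make up a positive fraction of $V$. Together with (8), this shows that $\hat S\subseteq S_0$ with probability tending to one. Theorem 4 and (8) also give $|S_0|\le\alpha n$ with probability tending to one. Replace $S_0$ by $\emptyset$ when it is larger.

The set $S_0$ is determined by the network on $V$, so $\mathbb E|S_0\cap D|\le\alpha k$. As $\alpha$ can be arbitrarily small, the first claim follows.

Sum Lemma D.2(i) over all sets of size at most $\alpha n$, and use the independence of $D$ as in Theorem 3. This gives
$$\mathbb E\|\mu_{S_0}\|^2\le2(2e/\alpha)^{\alpha n}e^{-n/50}+(1-\gamma)^k\to0 .$$
By Lemma C.1, $\mathbb Em(S_0)\le\mathbb E\bar m(S_0)\to0$. Monotonicity of $m$ completes the proof. ∎

## 4. Discussion and Conclusion

For uniformly random tables, the relation between Shapley value and causation depends on whether missing variables can be decoded from the others. The main findings are:

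- Below load one, on every graph and for large $d$, Shapley values identify the Markov boundary and have an explicit form.
- The threshold is sharp. In two-layer networks with load $\lambda$, the direct causes keep the share $\eta(\lambda)$.
- In two-layer networks with fixed $d$ and at least logarithmic degree, Shapley values measure entropy and are asymptotically independent of the causes.
- In that last regime, selecting any sublinear number of top-ranked variables yields asymptotically no predictive power.

These failures need no hidden variables, unfaithfulness, estimation error or tuned parameters.

The results have limits. They concern population values of performance-based games, and do not cover interventional explanations of a fitted model. Theorem 1 is informative only for large $d$. Uniform tables are one model of typicality, and real data may be distributed very differently. The exact laws above the threshold are proved only for two-layer networks. We leave open what replaces $\eta(\lambda)$ in deep random graphs, and how the threshold changes for structured tables such as noisy-OR.

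## Appendix A: Shapley Value and Random Subsets

For a set function $v$ on $N$ players, let $\partial_iv(p)=\mathbb E_S[v(S_p\cup\{i\})-v(S_p\setminus\{i\})]$. We call its integral over an interval the *credit earned* by $i$ there.

**Lemma A.1.**

(i) $\phi_i(v)=\int_0^1\partial_iv(p)\,dp$, and $\sum_i\partial_iv(p)=\frac{d}{dp}\mathbb E_Sv(S_p)$.

(ii) $\|\phi(v)\|_1\le2(N+1)\int_0^1\mathbb E_S|v(S_p)|\,dp$.

(iii) $\sum_i|\partial_iv(p)|\le\big(N\,\mathbb E_S[v(S_p)^2]/(pq)\big)^{1/2}$.

**Proof.** Part (i) is the multilinear formula of Owen (1972).

For (ii), the absolute coefficients of $v(S)$ in $\phi_1,\dots,\phi_N$ sum to at most $2\binom N{|S|}^{-1}$. This equals $2(N+1)\int_0^1p^{|S|}q^{N-|S|}dp$.

For (iii), $\sqrt{pq}\,\partial_iv(p)$ is the inner product of $v(S_p)$ with $(\mathbf 1\{i\in S_p\}-p)/\sqrt{pq}$. These functions are orthonormal. Apply Bessel's inequality and then Cauchy–Schwarz. ∎

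## Appendix B: Bayesian Networks with Random Tables

In this appendix all variables have $d$ states, and $\iota_j$ and $A_j$ are as in the proof of Theorem 1. The row $\theta_j(\cdot\mid X_{\mathrm{pa}(j)})$ is called the *used row* of $j$.

**Lemma B.1.**

(i) The pairs (used row of $j$, $X_j$) are i.i.d., with a law that does not depend on the graph. Given these pairs, the unused rows are independent and uniform.

(ii) For a uniform row $\theta$ and $t\ge1$, $\mathbb E(d\theta(1))^t\le\Gamma(1+t)$. Also $\mathbb E\iota_j=\kappa_d$, $\mathbb Ee^{-\iota_j}=1$, and $\mathbb Ee^{s\iota_j}\le\Gamma(2+s)$ for $s\ge0$.

(iii) $\mathbb E|A_j-\kappa|\le C/\sqrt d$.

(iv) Two independent samples from the same random network agree on a given set $S$ with probability at most $(2/(d+1))^{|S|}$.

**Proof.** (i) Generate the variables in topological order. The choice of the used row is independent of $\theta_j$, and later variables depend on $\theta_j$ only through $X_j$.

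(ii) Write $d\theta(a)=E_a/\bar E$, where $E_1,\dots,E_d$ are independent standard exponentials with average $\bar E$. Then $\bar E$ is independent of $\theta$, so $d\theta(1)=\mathbb E[E_1\mid\theta]$. Jensen's inequality gives the first bound. The exponential moments follow from $\mathbb Ee^{s\iota_j}=\mathbb E(d\theta(1))^{1+s}$. The entry of the used row at $X_j$ has law $\mathrm{Beta}(2,d-1)$, whose mean logarithm is $-\sum_{a=2}^d1/a$.

(iii) Let $\mathrm{KL}(\theta)$ be the divergence of $\theta$ from the uniform law. Its mean is $\kappa_d$. We have
$$\tfrac1d\textstyle\sum_aE_a\log E_a=\bar E\,\mathrm{KL}(\theta)+\bar E\log\bar E .$$
The conditional mean of this quantity given $\theta$ is $\mathrm{KL}(\theta)$ plus a constant. Hence $\mathrm{Var}\,\mathrm{KL}(\theta)\le C/d$. Finally, $A_j$ is a weighted average of $\mathrm{KL}$ over the rows of $\theta_j$, with weights independent of $\theta_j$.

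(iv) Generate both samples in topological order. At each vertex, they agree with conditional probability $2/(d+1)$ if they use the same row, and $1/d$ otherwise. ∎

**Lemma B.2.** For $Z_{W,J}$ as in (1),
$$\mathbb E\log Z_{W,J}\le\mathbb E\log\sum_{U\subseteq W}d^{-|U|}\exp\Big(\sum_{j\in J:\ F_j\cap W\subseteq U}\iota_j\Big).$$

**Proof.** Condition on $X$ and the used rows. Consider the configurations $y$ that agree with $X$, inside $W$, exactly on $U$. For each such $y$, the factors in (1) are conditionally independent, and there are three cases.

- If $j$ has a parent in $W\setminus U$, its factor comes from an unused row and has mean $1$.
- If $F_j\cap W\subseteq U$, its factor is $e^{\iota_j}$.
- Otherwise $j\in W\setminus U$, and its factor is $d$ times the entry of the used row at $y_j$.

Summing over any one coordinate in $W\setminus U$ thus contributes at most $d$. So these configurations contribute at most the displayed term for $U$ to the conditional mean of $Z_{W,J}$. Apply Jensen's inequality. ∎

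## Appendix C: Performance Metrics and the Posterior of the Causes

Let $\xi_x$ be independent copies of $b\theta(1)$, where $\theta$ is a uniform row on $b$ states. They have mean $1$ and variance $(b-1)/(b+1)\in[1/3,1]$. For a nonnegative vector $\mu$ of total mass at most one, put
$$U_\mu=1+\sum_x\mu_x(\xi_x-1),\qquad G(\mu)=\mathbb Ef(U_\mu)-f(1).$$
Let $g$ be the value of $G$ at a point mass. For the three metrics it is $\kappa_b$, $(b-1)/(b+1)$ and $1/2$, so $c\le g\le C$. Write $K$ for the function $G$ in the case of log loss with $b=d$.

The function $G$ is convex. Hence $\bar m(S)=\mathbb E_XG(\mu_S)$ and $m^*(S)=\mathbb E_XG(\nu_S)$ are monotone in $S$.

**Lemma C.1.** Let $\mu,\mu'$ be probability vectors.

(i) $|G(\mu)-G(\mu')|\le C\|\mu-\mu'\|^{1/2}$. Also $0\le G(\mu)\le C\|\mu\|^{1/2}$ and $0\le g-G(\mu)\le C(1-\|\mu\|^2)^{1/2}$.

(ii) $K(\mu)\ge c\|\mu\|^2$ and $\kappa_d-K(\mu)\ge c(1-\|\mu\|^2)^2$.

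(iii) Suppose $T$ has $k$ parents and no children. Then $\mathbb E|m(S)-\bar m(S)|\le Ce^{-ck}$ for every $S$. The mean of $m(S)$ over the table of $T$ is at most $\bar m(S)$.

**Proof.** (i) Each allowed $f$ satisfies $|f(x)-f(y)|\le C|x-y|^{1/2}(1+x+y)^2$ on $[0,\infty)$. By Lemma B.1(ii) and convexity, each fixed moment of $U_\mu$ is uniformly bounded. Also $\mathbb E(U_\mu-U_{\mu'})^2\le\|\mu-\mu'\|^2$. Cauchy–Schwarz then gives, for all vectors of mass at most one,
$$\big(\mathbb E[f(U_\mu)-f(U_{\mu'})]^2\big)^{1/2}\le C\|\mu-\mu'\|^{1/2}.\tag{12}$$
This proves the first bound. The other upper bounds follow by comparing $\mu$ with zero, and with a point mass at its largest atom, using $\max_x\mu_x\ge\|\mu\|^2$. Jensen's inequality gives $0\le G\le g$.

(ii) The variable $U_\mu-1$ has second moment at least $\|\mu\|^2/3$ and fourth moment at most $C\|\mu\|^4$. Hölder's inequality gives $\mathbb E|U_\mu-1|\ge c\|\mu\|$.

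For independent uniform rows $\theta_x$, let $\bar\theta=\sum_x\mu_x\theta_x$. Then $K(\mu)=\mathbb E\,\mathrm{KL}(\bar\theta)$, and Pinsker's inequality gives $K(\mu)\ge\frac12(\mathbb E|U_\mu-1|)^2$. Similarly,
$$\kappa_d-K(\mu)=\sum_x\mu_x\,\mathbb E\,\mathrm{KL}(\theta_x\,\|\,\bar\theta)\ge\tfrac12\sum_x\mu_x\big(\mathbb E|\xi_x-U_\mu|\big)^2 .$$
Conditioning on $\xi_x$ shows that $\mathbb E|\xi_x-U_\mu|\ge(1-\mu_x)\mathbb E|\xi_x-1|\ge c(1-\mu_x)$. Finally, $\sum_x\mu_x(1-\mu_x)^2\ge(1-\|\mu\|^2)^2$.

(iii) Fix everything except the table of $T$. Put $\tilde m(S)=\mathbb E_X\Phi(\text{law of }T\text{ given }X_S)-f(1)$. It is nonnegative, its mean is $\bar m(S)$, and $m(S)=\tilde m(S)-\tilde m(\emptyset)$. This gives the second assertion.

The variable $\tilde m(S)$ is an average of $b$ terms, each distributed as $\mathbb E_Xf(U_{\mu_S})-f(1)$. Its variance is therefore at most the mean of $\mathrm{Cov}(f(U_\mu),f(U_{\mu'}))$, where $\mu,\mu'$ are independent copies of $\mu_S$.

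Restrict $\mu$ to $\{x:\mu_x\ge\mu'_x\}$ and $\mu'$ to the complement. Each vector moves by at most $\langle\mu,\mu'\rangle^{1/2}$, and the two resulting variables $U$ are independent. By (12), the covariance is at most $C\langle\mu,\mu'\rangle^{1/4}$. The mean of $\langle\mu,\mu'\rangle$ is $\|\mu_\emptyset\|^2$, so the variance is at most $C\|\mu_\emptyset\|^{1/2}$.

By (i), the mean of $\tilde m(\emptyset)$ obeys the same bound. Lemma B.1(iv) gives $\mathbb E\|\mu_\emptyset\|^2\le(2/3)^k$, which finishes the proof. ∎

## Appendix D: Decoding in Two-Layer Networks

Let $z_t=\binom{n-t}k/\binom nk$. It is the probability that the parents of a leaf miss $t$ given roots. It is convex in $t$ and at most $(1-t/n)^k$. In the setting of Theorem 2, $z_u\to e^{-x}$ when $uk/n\to x$.

For the next lemma, extend the network by further independent leaves. Let $S$ consist of all but $u$ roots and of $r$ leaves, and define
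$$\Psi(u,r)=r\log d-\mathbb E\,H(X_{S\setminus R}\mid X_{S\cap R}).$$

**Lemma D.1.** We have $\Psi(u,r+1)-\Psi(u,r)=\mathbb EK(\mu_S)$, and this is nondecreasing in $r$. For $r\le2n$,
$$0\le\Psi(u,r)-\max\{\kappa_drz_u,\ \kappa_dr-u\log d\}\le C\sqrt{nu}.$$

**Proof.** By the chain rule, the increment is $\log d$ minus the mean entropy of a new leaf given $X_S$. The parent set of that leaf has the same law as $D$, and its table is independent of the rest. So the increment is $\mathbb EK(\mu_S)$. It is nondecreasing because conditioning reduces entropy.

Each increment is at least $\kappa_dz_u$, since with probability $z_u$ all parents are observed. Revealing the $u$ missing roots lowers the entropy of the leaves by at most $u\log d$, and $\Psi(0,r)=\kappa_dr$. These two facts give the lower bound, and settle the case $u=0$.

For the upper bound, take $W=R\setminus S$ and $J=W\cup(S\setminus R)$. Then $\Psi=\mathbb E\log Z_{W,J}$. For $U\subseteq W$, let $L_U$ be the sum of $\iota_j$ over the observed leaves whose parents miss $W\setminus U$. In Lemma B.2, the root terms contribute at most $\mathbb E\sum_{i\in W}|\iota_i|\le Cu$, and there are $2^u$ sets $U$. Hence
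$$\Psi\le Cu+\max_{0\le t\le u}\big[\kappa_drz_t-(u-t)\log d\big]+\mathbb E\max_U(L_U-\mathbb EL_U).$$
The bracket is convex in $t$, so its maximum is at $t=0$ or $t=u$.

Each $L_U$ is a sum of $r$ independent terms, bounded in absolute value by the $|\iota_j|$, and $\mathbb Ee^{|\iota_j|}\le3$. So $\log\mathbb Ee^{s(L_U-\mathbb EL_U)}\le Cns^2$ for $0<s\le1/2$. The expected maximum is then at most $(u\log2+Cns^2)/s$. Take $s=\frac12\sqrt{u/n}$. ∎

For the last lemma, $d$ is fixed, $C_0\log n\le k\le n$, and $R$ may carry any fixed DAG. Draw $X'_R$ from $\nu_S$, independently of $X$ given $X_S$. Let $\Delta$ be the Hamming distance between $X'_R$ and $X_R$.

**Lemma D.2.** There is $\gamma>0$, depending only on $d$, with the following properties.

(i) If $S$ contains at most $n/10$ leaves and at most $n/5$ members of $R$, then $\Pr(\Delta\le\gamma n)\le2e^{-n/50}$.

(ii) For $S=S_p$ and every $p$, $\Pr(0<\Delta\le\gamma n)\le Ce^{-ck}$.

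**Proof.** (i) Outside an event of probability $e^{-n/50}$, the observed value of $X_S$ has probability at least $d^{-|S|}e^{-n/50}$ in the realized network. Let $X''$ be an independent sample from that network. By Bayes' rule,
$$\Pr(\Delta\le\gamma n)\le e^{-n/50}+e^{n/50}d^{|S|}\Pr\big(X''_S=X_S,\ \mathrm{dist}(X''_R,X_R)\le\gamma n\big).$$
There are at most $(e/\gamma)^{\gamma n}$ possible sets of disagreements. We have $|S|\le0.3n$ and $|R\setminus S|\ge0.8n$. By Lemma B.1(iv), the second term is at most
$$e^{n/50}(e/\gamma)^{\gamma n}\,2^{0.3n}(2/3)^{(0.8-\gamma)n}.$$
Since $2^{0.3}(2/3)^{0.8}<e^{-0.11}$, this is at most $e^{-n/50}$ for small $\gamma$.

(ii) Suppose first that $S$ contains $r\ge n/10$ leaves. Identify the states with $\mathbb Z_d$. Fix a vector $y$ with $t\ge1$ nonzero coordinates, all in $R\setminus S$. We use
$$\nu_S(X_R+y)\le\big(\nu_S(X_R+y)/\nu_S(X_R)\big)^{1/2}.$$
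The ratio is a product of a prior ratio and one ratio for each observed leaf. If $\pi$ is the law of $X_R$, the square root of the prior ratio has mean $\sum_x\sqrt{\pi(x)\pi(x+y)}\le1$.

Given $X_R$ and the tables on $R$, the leaf ratios are independent. The square root of such a ratio equals $1$ if the parents miss the support of $y$. Otherwise it has mean $\beta=\mathbb E\sum_a\sqrt{\theta(a)\theta'(a)}<1$, where $\theta,\theta'$ are independent uniform rows. Since $1-z_t\ge\frac12\min\{1,kt/n\}$,
$$\mathbb E\,\nu_S(X_R+y)\le\big(1-(1-\beta)(1-z_t)\big)^r\le e^{-c_1\min\{n,\,kt\}},\qquad c_1=\tfrac{1-\beta}{20}.$$
For $t\le n/k$ there are at most $(nd)^t$ vectors $y$. Their total contribution is at most $Ce^{-c_1k/2}$ when $C_0$ is large. For $n/k<t\le\gamma n$ there are at most $(ed/\gamma)^{\gamma n}$ vectors in all. They contribute at most $e^{-c_1n/2}$ when $\gamma$ is small.

If $r<n/10$ and $|S\cap R|\le n/5$, use (i). In the remaining case, one $\mathrm{Binomial}(n,p)$ variable exceeds an independent copy by more than $n/10$. By Hoeffding's inequality, this has probability at most $e^{-n/100}$. ∎

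## References

P. Boeken, P. Forré, and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová. Information-theoretic thresholds from the cavity method. *Advances in Mathematics*, 333, 2018.

I. Covert, S. Lundberg, and S.-I. Lee. Understanding global feature contributions with additive importance measures. *NeurIPS*, 2020.

D. Fryer, I. Strümke, and H. Nguyen. Shapley values for feature selection: the good, the bad, and the axioms. *IEEE Access*, 9, 2021.

R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

I. E. Kumar, S. Venkatasubramanian, C. Scheidegger, and S. Friedler. Problems with Shapley-value-based explanations as feature importance measures. *ICML*, 2020.

C. Luther, G. König, and M. Grosse-Wentrup. Efficient SAGE estimation via causal structure learning. *AISTATS*, 2023.

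S. Ma and R. Tourani. Predictive and causal implications of using Shapley value for model interpretation. arXiv:2008.05052, 2020.

J. Martin and S. Haufe. cc-Shapley: measuring multivariate feature importance needs causal context. arXiv:2602.20396, 2026.

C. Méasson, A. Montanari, and R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Transactions on Information Theory*, 54, 2008.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

A. Neyman. Renewal theory for sampling without replacement. *Annals of Probability*, 10, 1982.

J. Niles-Weed and I. Zadik. It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. arXiv:2102.12422, 2021.

G. Owen. Multilinear extensions of games. *Management Science*, 18, 1972.

Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56, 2010.

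L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.

A. Sutera, G. Louppe, V. A. Huynh-Thu, L. Wehenkel, and P. Geurts. From global to local MDI variable importances for random forests and when they are Shapley values. arXiv:2111.02218, 2021.

C. Zheng and G. Raskutti. MinShap: a Shapley-based framework for feature redundancy. arXiv:2604.15107, 2026.
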